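\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\def\F{\mathscr{F}}
\def\R{\mathscr{R}}
\def\loss{\mathrm{loss}}
\def\risk{\mathrm{risk}}
\def\oP{o_{\mathbb{P}}}
\def\eps{\varepsilon}

\begin{document}

\title{Distribution-free Multiple Testing at the Oracle Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent test statistics whose null distribution is symmetric and otherwise unknown. The risk is the sum of the false discovery and false non-discovery rates. Under generalized Gaussian tails, \citet{AC} determined when a distribution-free method can drive this risk to zero. We show that a distribution-free method can match the optimal risk itself, up to a factor $1+o(1)$. The method has no tuning parameter. It satisfies a finite-sample oracle inequality with leading constant 1 for every continuous symmetric null, without any tail assumption. When at most $n^{3/4}$ of the $n$ hypotheses are false, the remainder is of optimal order, even among procedures that know the null. For unimodal nulls with generalized Gaussian tails, the method is asymptotically minimax, constant included, everywhere between the multiple testing boundary and the exact recovery boundary. Above the latter, no procedure can be so without knowing the number of false nulls.
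\end{abstract}

\section{Introduction}

A multiple testing method usually needs two inputs besides the data: a null distribution and a level. The method of \citet{BH} (BH) needs both. The method of \citet{BC} (BC) replaces the first with an assumption of symmetry. \citet{AC} showed that this costs nothing to first order. In sparse location models with generalized Gaussian tails, the risks of both methods vanish above a certain boundary, and below it even an oracle choice of threshold is useless. Later work, reviewed below, found the rate at which the risk vanishes and its limit on the boundary. The procedures shown there to be optimal use the null distribution, or the sparsity, or a level that depends on the unknown parameters.

We show that none of this information is needed, and that not even a constant factor has to be lost. Our main result, Theorem~\ref{thm:main}, is a finite-sample bound with leading constant 1 for a procedure without tuning parameter, valid for all continuous symmetric nulls. We then treat the case where the optimal risk does not vanish, and we prove converses for the remainder of the bound and for the range of signal strengths covered.

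\subsection{The risk of a procedure}

We observe $X_i=\mu_i+Y_i$ for $i\in[n]=\{1,\dots,n\}$. The $Y_i$ are IID, with a continuous survival function $\Psi$, and symmetric about 0. The $i$-th null hypothesis is $\mu_i=0$ and the alternative is $\mu_i>0$. Let $\F=\{i:\mu_i>0\}$ and $m=|\F|$. We assume $1\le m\le n/2$. The loss incurred by rejecting the hypotheses in $\R\subset[n]$ is
\[
\loss(\R)=\frac{|\R\setminus\F|}{|\R|}+\frac{|\F\setminus\R|}{m},\qquad 0/0:=0 .
\]
The expectations of the two terms are the false discovery rate (FDR) and the false non-discovery rate, and their sum is $\risk(\R)$.

Given $\Psi$, $m$ and $\mu>0$, the \emph{maximal risk} of a procedure is the supremum of its risk over configurations with $|\F|=m$ and $\mu_i\ge\mu$ on $\F$. The \emph{minimax risk} is the infimum of the maximal risk over all procedures, including those that use $\Psi$, $m$ and $\mu$.

\subsection{The normal model and exact optimality}

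Let $\Psi$ be standard normal, $m=\lfloor n^{1-\beta}\rfloor$ with $0<\beta<1$, and $\mu=\sqrt{2r\log n}$. The boundary of \citet{AC} is $r=\beta$. Above it, for tails of generalized Gaussian type, \citet{RRJW} found the optimal rate $n^{-\kappa}$ among threshold procedures. They showed that BH and BC attain it up to a constant when run at a level of order $n^{-\kappa}$, where $\kappa$ depends on $\beta$, $r$ and the tail exponent.

\citet{ACR} considered all procedures, with a known null. They proved that the minimax risk tends to $\Psi(s)$ when $\mu=\sqrt{2\log(n/m)}+s$, and that BH and an empirical Bayes procedure attain this limit; see \citet{BCV} and \citet{Ghosh} for other procedures that do. For $r>\beta$ they obtained the minimax rate, and showed that adaptation to $(\beta,r)$, in the sense of rates, is possible when $\kappa<1-\beta$ but not over the whole range. For the classification loss and a known null, ratio optimality of BH goes back to \citet{Bogdan} and \citet{NR}.

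Our procedure, defined in Section~\ref{sec:mer}, minimizes an estimate of the risk. We call it the minimum estimated risk (MER) procedure. In the normal model our general results read as follows.

\begin{cor}\label{cor:normal}
In the normal model with $\beta<r<(1+\sqrt{1-\beta})^2$, the maximal risk of the MER procedure and the minimax risk are both equal to
\[
(1+o(1))\,\frac{2r^{3/2}}{(r^2-\beta^2)\sqrt{\pi\log n}}\;n^{-(r-\beta)^2/(4r)} .
\]
If instead $\mu=\sqrt{2\log(n/m)}+s$ with $s$ fixed, $m\to\infty$ and $m/n\to0$, then both tend to $\Psi(s)$.
\end{cor}

The first expression agrees asymptotically with the minimax Hamming risk of \citet{BNST}, divided by $m$. What is new is that both values are attained by one procedure that is given none of $\Psi$, $m$, $\mu$. The same procedure is also optimal in the next example, which the assumptions of \citet{ACR} exclude, and in which the best threshold has a non-vanishing FDR.

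\begin{cor}\label{cor:laplace}
Let the null density be $\frac12e^{-|x|}$, let $m\to\infty$ and $m/n\to0$, and let $\mu=\log(n/m)+s$ with $s>-\log4$ fixed. The maximal risk of the MER procedure and the minimax risk both tend to
\[
\inf_{0<b\le1/2}\Big\{b+\frac1{1+4e^sb(1-b)}\Big\}<1 .
\]
\end{cor}

\subsection{Procedures based on signs}

The MER procedure uses only the signs of the statistics, ordered by magnitude. Counting negative signs to estimate the number of false discoveries is the idea of \citet{BC}. The cumulative sum of the signs appears in \citet{AW} and \citet{AC}. Our estimate of $m$ is in the spirit of the bounding functions of \citet{MR}.

The closest work we know of is that of \citet{Soloff}. To control the boundary FDR, it nearly minimizes a linear combination of the two sign counts, and it bounds the regret, relative to the best cutoff in hindsight, for a classification loss with weights chosen by the user. \citet{XW} use the same count process. The loss studied here is not linear, its weights depend on the unknown $m$, and we need a remainder that is small relative to a risk that may itself be polynomially small.

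\subsection{Content}

Section~\ref{sec:oracle} sets up the benchmarks. Section~\ref{sec:mer} defines the MER procedure and states the main results. Section~\ref{sec:agg} applies them to the model of \citet{AC}. Section~\ref{sec:proofs} contains the proofs.

\section{The oracle risk}\label{sec:oracle}

Let $\R_t=\{i:X_i\ge t\}$. Following \citet{AC}, the \emph{oracle risk} is
\[
\risk_o=\E\min_{t\in\mathbb R}\loss(\R_t).
\]
The oracle sees $\F$ before choosing $t$, so no threshold procedure has a smaller risk.

We use a deterministic version of this quantity. For $a\ge0$ and $0\le b\le1$, put
\[
\ell(a,b)=\frac a{a+1-b}+b,
\]
so that $\loss(\R)=\ell(|\R\setminus\F|/m,|\F\setminus\R|/m)$. The function $\ell$ is nondecreasing in each argument. Define
\[
a(t)=\frac{n-m}m\Psi(t),\qquad b(t)=\frac1m\sum_{i\in\F}\Psi(\mu_i-t),\qquad \rho=\inf_{t\in\mathbb R}\ell(a(t),b(t))\le1 .
\]
Write $\rho_\mu$ for the value of $\rho$ when all nonzero shifts equal $\mu$. If they are all at least $\mu$, then $\rho\le\rho_\mu$.

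The following auxiliary result lets us turn upper bounds in terms of $\rho$ into optimality statements. We call $\Psi$ \emph{log-concave} if it has a positive log-concave density, and \emph{unimodal} if it has a positive even density that is nonincreasing on $(0,\infty)$.

\begin{prp}\label{prp:lower}
Fix $c\in(0,1)$ and let $\rho'=\rho\wedge(1-c)$. There is $C$, depending only on $c$, such that:
\begin{enumerate}
\item[(i)] $\risk_o\ge\rho'-C\sqrt{\rho'/m}$.
\item[(ii)] If $\Psi$ is log-concave, the minimax risk is at least $\risk_o$.
\item[(iii)] If $\Psi$ is unimodal, the minimax risk is at least $\rho'-C\sqrt{\rho'/m}-Cn\Psi(\mu)/m$.
\end{enumerate}
In (ii) and (iii), $\risk_o$ and $\rho$ are computed with all nonzero shifts equal to $\mu$.
\end{prp}

Parts (ii) and (iii) rest on ordering by likelihood ratio, an argument used for support recovery by \citet{GS} and \citet{BMNT}.

\section{The performance of the MER method}\label{sec:mer}

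Almost surely the $|X_i|$ are distinct and nonzero. Among the $k$ statistics that are largest in absolute value, let $P_k$ be the number of positive ones and $N_k$ the number of negative ones. Let $S_k=P_k-N_k$, with $S_0=0$, and define
\[
K=\max\{0\le k\le n:S_k\ge k^{3/4}\},\qquad \hat m=\max_{k\le K}S_k .
\]
If $K=0$, the MER procedure rejects nothing. Otherwise, let $\iota$ be the smallest minimizer of
\[
\hat L_k=\frac{N_k}{P_k}+\Big(1-\frac{S_k}{\hat m}\Big)
\]
over all $k\le K$ with $P_k\ge1$. The procedure rejects the set $\hat\R$ of positive statistics among the first $\iota$. Here $S_k$ estimates the number of true discoveries and $\hat m$ estimates $m$. The restriction to $k\le K$ keeps the fluctuations of the null signs from swamping $\hat m$.

One may also want a guarantee on the FDR. For $q\in(0,1)$, let $\hat\R_q=\hat\R$ if $K\ge1$ and $(1+N_\iota)/P_\iota\le q/3$. Otherwise let $\hat\R_q$ be the output of BC at level $q/3$. This consists of the positive statistics among the first $k$, for the largest $k$ with $1+N_k\le qP_k/3$, and is empty if there is no such $k$.

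\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $1\le m\le n/2$, all continuous symmetric $\Psi$ and all positive shifts $(\mu_i:i\in\F)$,
\begin{equation}\label{main}
\risk(\hat\R)\le\rho+C\Big(\sqrt{\frac\rho m}+\frac1m+\rho^2+\frac mn\rho\Big).
\end{equation}
The procedure $\hat\R_q$ has FDR at most $q$ and satisfies \eqref{main} with $C$ depending only on $q$.
\end{thm}

Since $\hat\R$ is a threshold procedure, Proposition~\ref{prp:lower}(i) now gives
\[
\frac{\risk(\hat\R)}{\risk_o}\to1\qquad\text{whenever}\quad \rho\to0,\quad m\rho\to\infty,\quad m/n\to0 .
\]
The null may be heavy-tailed or multimodal, and it may change with $n$.

\subsection{When the risk does not vanish}

If $\rho$ is bounded away from 0, the term $\rho^2$ makes \eqref{main} uninformative. The next result covers this case.

\begin{thm}\label{thm:critical}
Fix $\Psi$, with $\Psi(x)>0$ for all $x$. Let $m\to\infty$, $m/n\to0$, and $\mu_i\ge\mu$ on $\F$. Assume one of the following:
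\begin{enumerate}
\item[(A)] $\mu\to\infty$ and $n\Psi(\mu-s)=o(m^{4/3})$ for every fixed $s$;
\item[(B)] $\limsup\rho_\mu<1$, and there is $\lambda\in[0,\infty]$ such that $\Psi(x+s)/\Psi(x)\to e^{-\lambda s}$ as $x\to\infty$, for every $s>0$.
\end{enumerate}
Then $\risk(\hat\R)\le\rho+o(1)$. If moreover $m\rho\to\infty$, then $\risk(\hat\R)\sim\risk_o\sim\rho$.
\end{thm}

The tail condition in (B) holds whenever the hazard rate has a limit in $[0,\infty]$. This includes all log-concave distributions, all Student distributions, and the generalized Gaussian distributions of any exponent.

\begin{rem}\label{rem:max}
The right-hand side of \eqref{main} increases with $\rho$, and Theorem~\ref{thm:critical} applies to any sequence of configurations. So, under its assumptions and if $m\rho_\mu\to\infty$, the maximal risk of $\hat\R$ is at most $(1+o(1))\rho_\mu$. By Proposition~\ref{prp:lower}, for log-concave $\Psi$ the maximal risk of $\hat\R$ and the minimax risk are then both equivalent to $\rho_\mu$.
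\end{rem}

\subsection{The optimality of the remainder}

\begin{thm}\label{thm:remainder}
There is a universal constant $\Lambda$ with the following property. Let $n\ge\Lambda m$ and $1/m\le h\le1/(16\Lambda)$. There is a symmetric $\Psi$ with a density such that, for any procedure $\R$, possibly depending on $(\Psi,m,h)$, some configuration with $m\le|\F|\le3m$ and $\rho\le3\Lambda h$ has
\[
\risk(\R)\ge\rho+\frac1\Lambda\Big(\sqrt{\frac hm}+h^2\Big).
\]
\end{thm}

For every $x\ge0$,
\begin{equation}\label{amgm}
xm^{-1/3}=(x^2)^{1/3}\big(\sqrt{x/m}\big)^{2/3}\le x^2+\sqrt{x/m}.
\end{equation}
Hence the last term of \eqref{main} is absorbed by the others when $m\le n^{3/4}$. In that range the smallest possible worst-case excess over $\rho$, on the class in Theorem~\ref{thm:remainder}, is of exact order $\sqrt{h/m}+h^2$, whether or not the null is known. We do not claim that the term $\rho m/n$ is needed for larger $m$.

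\section{The AGG model}\label{sec:agg}

\citet{AC} call $\Psi$ asymptotically generalized Gaussian (AGG) with exponent $\gamma$ if $\log\Psi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$. They assume $\gamma\ge1$; we allow any $\gamma>0$. Fix $\beta\in(0,1)$ and let
\[
m=\lfloor n^{1-\beta}\rfloor,\qquad \mu=(\gamma r_n\log n)^{1/\gamma},\qquad r_n\to r\ge\beta .
\]
Define $\kappa\ge0$ and $\bar r$ by
\[
(\beta+\kappa)^{1/\gamma}+\kappa^{1/\gamma}=r^{1/\gamma},\qquad \bar r=\big(1+(1-\beta)^{1/\gamma}\big)^\gamma .
\]
The exponent $\kappa$ is that of \citet{RRJW}, and $\bar r$ is the exact recovery boundary \citep{GS}. Note that $r<\bar r$ if and only if $\kappa<1-\beta$.

\begin{thm}\label{thm:agg}
Let $\Psi$ be continuous, symmetric and AGG with exponent $\gamma>0$.
\begin{enumerate}
\item[(i)] If $\beta\le r<\bar r$ and all nonzero shifts equal $\mu$, then $\risk(\hat\R)\sim\risk_o\sim\rho_\mu=n^{-\kappa+o(1)}$.
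\item[(ii)] If $\Psi$ is unimodal and $\beta<r<\bar r$, or if $\Psi$ is log-concave and $\beta\le r<\bar r$, then the maximal risk of $\hat\R$ and the minimax risk are both equivalent to $\rho_\mu$.
\item[(iii)] If $\Psi$ is unimodal and $r>\bar r$, there is $\eta>0$ such that the following holds for large $n$. For any procedure, possibly depending on $\Psi$ and $\mu$, the maximal risk is at least $n^\eta$ times the minimax risk, either with $m$ or with $m+1$ false nulls.
\end{enumerate}
\end{thm}

Part (i) sharpens the conclusion $\risk\to0$ of \citet{AC} to $\risk/\risk_o\to1$, with no added assumption on the null, and it includes the boundary $r=\beta$. For $r\ge\bar r$, Theorem~\ref{thm:main} still gives $\risk(\hat\R)\le n^{o(1)}/m$.

\begin{rem}
Part (ii) needs some condition on the shape of $\Psi$. Let $G$ have density proportional to $e^{-|x|^\gamma/\gamma}$, let $j=\lfloor|G|\rfloor$, and let $U$ be an independent uniform variable on $[0,1]$. Then $Y=\operatorname{sign}(G)(j+U/(j+1))$ is symmetric and has a density. It is AGG because $|Y-G|\le1$. Let $A$ be its support, and reject when $X_i\notin A$. There are no false discoveries. For every fixed $x$, the Lebesgue measure of $A\cap[\mu-x,\mu+x]$ tends to 0 as $\mu\to\infty$, so $\P(Y+\mu\in A)\to0$. The minimax risk therefore vanishes for every $r>0$. In particular, the lower bound of \citet{AC} does not extend to all procedures over the whole AGG class.
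\end{rem}

\section{Proofs}\label{sec:proofs}

The constant $C$ may change from line to line. It is universal unless stated otherwise.

\subsection{Preliminaries}

\begin{lem}\label{lem:ell}
Let $c\in(0,1)$ and $\ell(a,b)\le1-c$. Then $b\le1-c$ and $a+b\le\ell(a,b)/c$. Moreover, for all $(a',b')$,
\[
\ell(a',b')\le\ell(a,b)+4\Delta/c,\qquad \Delta:=(a'-a)_++(b'-b)_+ .
\]
\end{lem}

\begin{proof}
The first claim is clear. From $a/(a+1)\le1-c$ we get $a+1\le1/c$, so $ca\le a/(a+1-b)$, which gives the second. If $\Delta>c/2$, the third holds because $\ell\le2$. Otherwise $b\vee b'\le1-c/2$. On $[0,\infty)\times[0,1-c/2]$ both partial derivatives of $\ell$ lie in $[0,2/c]$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:dev}
Consider either of the following pairs $(G,H)$:
\begin{itemize}
\item $G(j)$ is a simple symmetric random walk and $H(j)=j$;
\item $H(t)$ is the expected number, among finitely many independent variables, that fall in $[t,\infty)$, and $G(t)$ is the actual number minus $H(t)$; or the same with $(-\infty,t)$.
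\end{itemize}
Then, for $x\ge1$ and $0<\delta\le1$,
\[
\E\sup_{H\le x}|G|^4\le Cx^2,\qquad \E\sup(|G|-\delta H)_+\le C/\delta .
\]
\end{lem}

\begin{proof}
For the walk, the first bound is Doob's inequality. For the counts, the half-lines with $H\le x$ are nested, and the number $B$ of variables in their union has mean at most $x$. Symmetrization, followed by Doob's inequality conditionally on the variables, gives the bound $C\E B^2\le C(x^2+x)$.

Now let $x_j=2^j/\delta^2$ and $G_j=\sup_{H\le x_j}|G|$. The second supremum is at most $G_0+\sum_{j\ge1}(G_j-\delta x_{j-1})_+$. Since $(z-y)_+\le z^4/y^3$ for $y>0$, its mean is at most $C/\delta+C\sum_{j\ge1}(\delta^3x_j)^{-1}\le C/\delta$.
\end{proof}

Among the first $k$ statistics in decreasing order of magnitude, let $T_k$ and $T_k'$ count the positive and negative ones with index in $\F$. Let $J_k$ count those with index outside $\F$. By symmetry, the signs of the null statistics, taken in this order, are IID and uniform on $\{\pm1\}$. Extend them to an infinite sequence, let $w(j)$ be its partial sums, and put $W_k=w(J_k)$. Then
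\[
S_k=T_k-T_k'+W_k\le m+W_k .
\]
Let $L_k$ be the loss from rejecting the positive statistics among the first $k$. If $P_k\ge1$ and $K\ge1$, then $L_k=2-T_k(1/P_k+1/m)$ and $\hat L_k=2-S_k(1/P_k+1/\hat m)$. Therefore
\begin{equation}\label{identity}
L_k-\hat L_k=(W_k-T_k')\Big(\frac1{P_k}+\frac1m\Big)+S_k\Big(\frac1{\hat m}-\frac1m\Big).
\end{equation}

Let $k_0=(2m)^{4/3}$ and $Z=\max_{j\le k_0}|w(j)|$. Lemma~\ref{lem:dev} gives $\E Z^4\le Cm^{8/3}$. It also gives $\P(\max_{j\le2x}w(j)>x^{3/4}/2)\le C/x$. Summing over $x=k_0,2k_0,4k_0,\dots$, we see that
\[
\Omega_0=\big\{Z\le m,\ \text{and } w(j)\le j^{3/4}/2\text{ for all }j>k_0\big\}
\]
has probability at least $1-Cm^{-4/3}$. On $\Omega_0$, any $k>k_0$ has $m<k^{3/4}/2$ and $W_k\le k^{3/4}/2$, hence $S_k<k^{3/4}$. Thus
\begin{equation}\label{K}
K\le k_0,\qquad \max_{k\le K}|W_k|\le Z,\qquad \hat m\le m+Z\qquad\text{on }\Omega_0 .
\end{equation}

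\subsection{Proof of Proposition~\ref{prp:lower}}

Here $C$ depends on $c$. The bounds in (i) and (iii) are trivial if $m\rho'<1$, so for these parts assume $m\rho'\ge1$ and let $\delta=\frac12(m\rho')^{-1/2}$. By Lemma~\ref{lem:dev} there is $\xi\ge0$, with $\E\xi\le C/\delta$, such that for all $t$,
\[
(1-\delta)ma(t)\le|\R_t\setminus\F|+\xi,\qquad (1-\delta)mb(t)\le|\F\setminus\R_t|+\xi .
\]
Suppose that a set $\R$, a threshold $t$ and a number $B\ge0$ satisfy $|\R_t\setminus\F|\le|\R\setminus\F|+B$ and $|\F\setminus\R_t|\le|\F\setminus\R|+B$. We claim that
\begin{equation}\label{pathwise}
\loss(\R)\ge\rho'-C\big(\delta\rho'+(\xi+B)/m\big).
\end{equation}
Let $x=|\R\setminus\F|/m$ and $y=|\F\setminus\R|/m$. We may assume $\ell(x,y)\le\rho'$, so that $x+y\le\rho'/c$. Then
\[
(a(t)-x)_++(b(t)-y)_+\le2\delta\rho'/c+4(\xi+B)/m .
\]
As $\rho'\le\ell(a(t),b(t))$, Lemma~\ref{lem:ell} gives \eqref{pathwise}. Taking the oracle's set and $B=0$ proves (i).

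For (ii) and (iii), draw $\F$ uniformly among sets of size $m$, with shifts $\mu$. The minimax risk is at least the Bayes risk. Let $\psi$ be the null density. The ratio $\psi(x-\mu)/\psi(x)$ is nondecreasing on $I$, where $I=\mathbb R$ in (ii) and $I=(0,\mu)$ in (iii).

Condition on the data and on the status of every $i$ with $X_i\notin I$. The posterior probability of a compatible set $\F$ is proportional to $\prod_{i\in\F}\psi(X_i-\mu)/\psi(X_i)$. Exchanging two indices shows that, among those with $X_i\in I$, the posterior probability of $i\in\F$ is nondecreasing in $X_i$. For fixed $|\R|$, the loss is a decreasing affine function of $|\R\cap\F|$. So the Bayes risk does not increase if we replace the rejected observations in $I$ by the same number of largest observations in $I$.

In (ii) the result is a set $\R_t$, and we are done. In (iii) it agrees on $I$ with $\R_t$ for some $t\in(0,\mu]$. Then \eqref{pathwise} applies with $B=\#\{i\notin\F:X_i\ge\mu\}+\#\{i\in\F:X_i\le0\}$, whose mean is $n\Psi(\mu)$. \qed

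\subsection{Proof of Theorem~\ref{thm:main}}

We treat both procedures together. Let $\eta=q/100$, taking $q=1$ for $\hat\R$, and let $C$ depend on $q$. Put $u=\rho+1/m$. The loss is at most 2 and $u^2\le2\rho^2+2/m$, so we may assume $u\le\eta/8$. In particular $m\ge800$.

\paragraph{A reference threshold.}
Choose $t_*$ with $\ell(a(t_*),b(t_*))\le u$. By Lemma~\ref{lem:ell}, $a(t_*)+b(t_*)\le2u$. Since $a(0)\ge1/2$, we have $t_*>0$. Let $k_*=\#\{i:|X_i|\ge t_*\}$, and write $S_*$ for $S_{k_*}$, and so on. Then $L_*=\loss(\R_{t_*})$. The two error counts of $\R_{t_*}$ have variances at most $2mu$, so Lemma~\ref{lem:ell} gives
\begin{equation}\label{Lstar}
\E L_*\le u+C\sqrt{u/m}.
\end{equation}

Let $D=J_*+(m-T_*)$. This is a sum of independent Bernoulli variables with $\E D\le4mu\le\eta m/2$. Hence $\E D^2\le20(mu)^2$ and $\P(D>\eta m)\le C/m$. It follows that
\[
\Omega=\Omega_0\cap\{D\le\eta m,\ Z\le\eta m\}
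\]
has probability at least $1-C/m$. We work on $\Omega$. Since $T_*'\le m-T_*$,
\[
k_*\le m+D,\qquad S_*\ge m-2D,\qquad P_*\ge m-D,\qquad N_*\le D .
\]
In particular $S_*\ge k_*^{3/4}$. So $k_*\le K$, and with \eqref{K},
\begin{equation}\label{mhat}
m-2D\le\hat m\le m+Z .
\end{equation}

\paragraph{Localizing the selected index.}
Let $U=(W_\iota)_+$, so that $U\le Z$. The inequality $\hat L_\iota\le\hat L_*$, together with $\hat m/P_*\le2$, gives
\begin{equation}\label{basic}
0\le\hat m\,\frac{N_\iota}{P_\iota}\le2D+S_\iota-S_*\le4D+U .
\end{equation}
Therefore
\[
|S_\iota-S_*|\le2D+U,\qquad P_\iota\ge S_\iota\ge m-4D,\qquad N_\iota/P_\iota\le6\eta .
\]
In particular $(1+N_\iota)/P_\iota\le7\eta\le q/3$, so $\hat\R_q=\hat\R$ on $\Omega$.

We also have $P_\iota=S_\iota/(1-N_\iota/P_\iota)\le2\hat m$, so \eqref{basic} gives $N_\iota\le8D+2U$. Now $J_\iota$ equals $W_\iota$ plus twice the number of negative null signs among the first $\iota$. Thus
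\[
J_\iota\le U+2N_\iota\le16D+5U .
\]
Let $\delta=(mu)^{-1/2}/10\le1/10$ and $\xi=\sup_{j\ge0}(|w(j)|-\delta j)$. Then $U\le\xi+\delta J_\iota\le\xi+16\delta D+U/2$. Hence
\begin{equation}\label{U}
U\le2\xi+32\delta D,\qquad\text{and also}\qquad |W_*|\le\xi+\delta D .
\end{equation}
By Lemma~\ref{lem:dev}, both right-hand sides have mean at most $C\sqrt{mu}$.

\paragraph{Comparing the losses.}
Apply \eqref{identity} at $\iota$ and at $k_*$, and use $\hat L_\iota\le\hat L_*$ and \eqref{mhat}. On $\Omega$,
\begin{align*}
L_\iota-L_*&\le\frac3m\big(U+|W_*|+T_*'\big)+|S_\iota-S_*|\,\frac{2(2D+Z)}{m^2}\\
&\le\frac4m\big(U+|W_*|+T_*'\big)+\frac{4D(2D+Z)}{m^2}.
\end{align*}
The shifts are positive, so $\E T_*'\le m\Psi(t_*)=m^2a(t_*)/(n-m)\le4m^2u/n$. By the Cauchy--Schwarz inequality, $\E(DZ)\le Cmu\cdot m^{2/3}$. Combining these bounds with \eqref{Lstar} and \eqref{U}, and bounding the loss by 2 outside $\Omega$, we find that the risk is at most
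\[
u+C\Big(\sqrt{\frac um}+\frac mnu+u^2+um^{-1/3}+\frac1m\Big).
\]
By \eqref{amgm}, this proves \eqref{main}.

\paragraph{Control of the FDR.}
The device is that of \citet{KS}, who obtain a better constant than the one we need. Let $A_j$ and $B_j$ count the positive and negative signs among the first $j$ null signs, and let $\Gamma=\sup_jA_j/(1+B_j)$. If $\hat\R_q$ is not empty, it stops at an index $k$ with $1+N_k\le qP_k/3$. Its false discovery proportion is thus at most $q\Gamma/3$.

The process $1.6^{A_j}0.4^{B_j}$ is a martingale with mean 1. If $x\ge2$ and $A_j\ge x(1+B_j)$, it is at least $1.6^x$, because $1.6^2\cdot0.4>1$. The maximal inequality gives $\P(\Gamma>x)\le1.6^{-x}$ for $x\ge2$. So $\E\Gamma\le2+1.6^{-2}/\log1.6<3$. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}

Under (B), Lemma~\ref{lem:ell} provides thresholds $t_\circ$ with $a(t_\circ)=O(1)$ and $t_\circ\le\mu+O(1)$. Since $m/n\to0$ and $\Psi>0$, we have $t_\circ\to\infty$, and so $\mu\to\infty$. If $\lambda<\infty$, then $n\Psi(\mu-s)=O(n\Psi(t_\circ))=O(m)$, and (A) holds. It remains to treat (A), and (B) with $\lambda=\infty$.

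In both cases $\E T_n'\le m\Psi(\mu)=o(m)$, so
\[
\max_{k\le k_0\wedge n}|S_k-T_k|\le Z+T_n'=\oP(m).
\]
Call a deterministic sequence of thresholds $t>0$ \emph{admissible} if $a(t)=o(m^{1/3})$ and $\limsup b(t)<1$. Such sequences exist: take $\mu$ under (A) and $t_\circ$ under (B). For an admissible $t$, the index $k(t)=\#\{i:|X_i|\ge t\}$ is $\oP(m^{4/3})$, and Chebyshev's inequality gives
\[
S_{k(t)}/m=1-b(t)+\oP(1),\qquad L_{k(t)}=\ell(a(t),b(t))+\oP(1).
\]
Hence $k(t)\le K$ with probability tending to 1. With \eqref{K}, this yields
\begin{equation}\label{mhat2}
1-b(t)-\oP(1)\le\hat m/m\le1+\oP(1).
\end{equation}
So $\theta=m/\hat m$ is bounded in probability, and $\theta\ge1-\oP(1)$.

By the definition of $K$ we have $K\le\hat m^{4/3}$. At an index $k\le K$ with $S_k=\hat m$, this gives $\hat L_k=1-\hat m/P_k\le1-\hat m^{-1/3}$. Since $\hat L_\iota\ge1-S_\iota/\hat m$, we obtain $S_\iota\ge\hat m^{2/3}$. Thus $\iota\to\infty$ in probability and $P_\iota\ge\iota/2$. By the strong law of large numbers for $w$, we get $W_\iota/P_\iota=\oP(1)$. Now \eqref{identity} gives
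\begin{equation}\label{two}
L_\iota\le\hat L_\iota+(\theta-1)\frac{T_\iota}m+\oP(1),\qquad
L_{k(t)}=\hat L_{k(t)}+(\theta-1)(1-b(t))+\oP(1).
\end{equation}
Consequently, for every admissible $t$,
\begin{equation}\label{compare}
L_\iota\le\ell(a(t),b(t))+(\theta-1)\Big(\frac{T_\iota}m-1+b(t)\Big)+\oP(1).
\end{equation}

Passing to a subsequence, assume that $\rho$ converges. Choose $t_*$ with $\ell(a(t_*),b(t_*))=\rho+o(1)$. If $\lim\rho<1$, then $a(t_*)=O(1)$ and $t_*$ is admissible, by Lemma~\ref{lem:ell}.

\paragraph{Case (A).}
For each fixed $s$, the threshold $\mu-s$ is admissible and $b(\mu-s)\le\Psi(s)$. Letting $s\to\infty$ in \eqref{mhat2} shows that $\theta\to1$ in probability. If $\lim\rho<1$, apply \eqref{compare} with $t_*$. If $\rho\to1$, apply \eqref{two} with $\hat L_\iota\le1$. Either way, $L_\iota\le\rho+\oP(1)$.

\paragraph{Case (B) with $\lambda=\infty$.}
Here $\rho\le1-2c$ eventually, for some $c>0$. By \eqref{two},
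\[
N_\iota/P_\iota\le\hat L_\iota\le\hat L_{k(t_*)}\le\rho+\oP(1).
\]
So $P_\iota\le S_\iota/c\le2m/c$ with probability tending to 1.

Choose $z$ with $a(z)=1$, and note that $z\to\infty$. Since $\lambda=\infty$, there is $s_n\to0$, $s_n>0$, with $a(z-s_n)\to\infty$ and $a(z+s_n)\to0$. The first limit implies that $t_*>z-s_n$ eventually. With the bound on $P_\iota$, it also implies that the threshold of $\hat\R$ exceeds $z-s_n$ with probability tending to 1.

Put $t=z+s_n$. As $\Psi$ is uniformly continuous, $b(t)=b(z-s_n)+o(1)$. Hence
\[
b(t)\le b(t_*)+o(1)\le\rho+o(1),\qquad T_\iota/m\le1-b(t)+\oP(1).
\]
Thus $t$ is admissible and $\ell(a(t),b(t))\le\rho+o(1)$. The product in \eqref{compare} is at most $\oP(1)$, by the two properties of $\theta$. Again $L_\iota\le\rho+\oP(1)$.

\medskip
The loss is bounded, so $\risk(\hat\R)\le\rho+o(1)$. Suppose now that $m\rho\to\infty$. We have $\risk(\hat\R)\le(1+o(1))\rho$, by Theorem~\ref{thm:main} along subsequences with $\rho\to0$, and by what we just proved along subsequences where $\rho$ has a positive limit. Conversely, $\risk(\hat\R)\ge\risk_o\ge(1-o(1))\rho$, by Proposition~\ref{prp:lower}(i) with $c$ arbitrarily small. \qed

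\subsection{Proof of Theorem~\ref{thm:remainder}}

Let $\Lambda\ge12$, to be chosen at the end. The other constants do not depend on it.

\paragraph{The prior.}
Let $p=hm/(n-m)\le h$. The noise is the sum of a uniform variable on $[-1,1]$ and an independent variable equal to $10$, $-10$ or $0$ with probabilities $p$, $p$ and $1-2p$. Put
\[
d=\lceil\Lambda hm\rceil\le2\Lambda hm\le m/8,\qquad v_0=1,\qquad v_1=\frac m{m+d},\qquad v=\frac{v_0+v_1}2,
\]
and define $\eps$ by $v\eps(1-2p)=(1-\eps)p$. Then $p\le\eps\le(1+4h)p/v\le2p$.

The first $m$ indices receive the shift 30. Each other index independently receives the shift 10 with probability $\eps$. Let $g$ be the number that do. Call these $m+g$ indices \emph{shifted}; they all belong to $\F$. Finally toss a fair coin $\sigma\in\{0,1\}$. If $\sigma=1$ and $g\le m$, add to $\F$ a uniformly chosen set of $d$ unshifted indices. For now these \emph{hidden} indices keep the shift 0, so they do not affect the data. Write $e_\sigma=\sigma d/(m+g+d)$.

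\paragraph{An upper bound on $\rho$.}
Let $g\le m$. At the threshold 12 we have $a=0$ and $b\le e_\sigma+v_\sigma g/m$. At the threshold 8, the expected numbers of false and true discoveries are at most $hm$ and at least $m$ respectively, and $b\le e_\sigma+pg/m$. Hence
\begin{equation}\label{rhobar}
\rho\le\bar\rho:=e_\sigma+\min(h,v_\sigma g/m)+hg/m\le3\Lambda h .
\end{equation}
This bound holds for any nonnegative shifts at the hidden indices.

\paragraph{A lower bound on the loss.}
Let $V$ be the number of unshifted indices that $\R$ rejects, and $M$ the number of shifted indices that it does not reject. Let $A=[9,11]$, and let $Q$ be the number of observations in $A$. Let $V_A$ and $M_A$ be the contributions of these observations to $V$ and $M$.

Condition on the data, on $\R$, on $\sigma$ and on the set of shifted indices, with $g\le m$. Each unshifted index is hidden with probability $\pi=\sigma d/(n-m-g)\le4h$. Since $|\R|\le V+m+g$, the conditional expected loss is at least
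\[
e_\sigma+\phi(V)+\frac M{m+g+\sigma d},\qquad \phi(x):=\frac{(1-\pi)x}{x+m+g}-\frac{\pi x}m .
\]
The function $\phi$ is concave, and $\phi(n-m-g)\ge(1-\pi)/2-d/m\ge1/4$. Therefore $\phi(V)\ge\phi(V_A)\wedge\frac14$. We also have
\[
\phi(V_A)\ge\frac{V_A}m-\frac{Q(Q+g)}{m^2}-\frac{8hQ}m,\qquad
\frac M{m+g+\sigma d}\ge\frac{v_\sigma M_A}m-\frac{Qg}{m^2}.
\]
Using $y\wedge\frac14\ge y-y^2$ with $y=V_A/m$, the conditional expected loss is at least
\begin{equation}\label{linear}
e_\sigma+\frac{V_A+v_\sigma M_A}m-\frac{2Q(Q+g)}{m^2}-\frac{8hQ}m .
\end{equation}

The variables $Q$ and $g$ are binomial with means at most $3hm$, and $hm\ge1$. So the last two terms of \eqref{linear} have mean $O(h^2)$. Likewise $\E[(V_A+M_A)1_{\{g>m\}}]/m\le\E(Qg)/m^2=O(h^2)$.

The coin $\sigma$ is independent of $(V_A,M_A)$. Given the data, an index with $X_i\in A$ has odds $\eps(1-2p)/((1-\eps)p)=1/v$ of being shifted. Its expected contribution to $V_A+vM_A$ is therefore the same whether or not it is rejected. For every procedure, then,
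\[
\E(V_A+v_\sigma M_A)=(n-m)(1-\eps)p=hm(1-\eps).
\]
Combining this with \eqref{rhobar} and \eqref{linear},
\begin{equation}\label{regret}
\E\big[(\loss(\R)-\bar\rho)1_{\{g\le m\}}\big]\ge\E(h-v_\sigma g/m)_+-Ch^2\ge\tfrac12\E(h-v_1g/m)_+-Ch^2 .
\end{equation}

\paragraph{Conclusion.}
Let $\bar g=\E g$, so that $hm\le\bar g\le(1+4h)hm/v$. As $1-v_1/v=d/(2m+d)\ge\Lambda h/3$,
\[
h-v_1\bar g/m\ge(\Lambda/3-4)h^2\ge0 .
\]
The variance of $g$ is at least $hm/2\ge1/2$, so its fourth central moment is at most five times its squared variance. H\"older's inequality gives $\E(\bar g-g)_+=\frac12\E|g-\bar g|\ge\sqrt{hm/40}$. Therefore
\[
\E(h-v_1g/m)_+\ge\max\Big\{(\Lambda/3-4)h^2,\ v_1\sqrt{h/(40m)}\Big\},\qquad v_1\ge8/9 .
\]
For a large enough $\Lambda$, the right-hand side of \eqref{regret} is thus at least $2(\sqrt{h/m}+h^2)/\Lambda$. Some configuration with $g\le m$ has $\risk(\R)-\bar\rho$ at least this large.

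Finally, give its hidden indices a small positive shift. Since $\Psi$ has a density, the law of the data changes by an arbitrarily small amount in total variation, and so the risk changes arbitrarily little. The bound \eqref{rhobar} remains valid. \qed

\subsection{Proof of Theorem~\ref{thm:agg}}

Take all nonzero shifts equal to $\mu$. By monotonicity, for every $t$,
\[
\min\Big\{\frac{a(t)}{1+a(t)},\,b(t)\Big\}\le\rho_\mu\le\ell(a(t),b(t)).
\]
If $r>\beta$, take $t=t_\kappa:=(\gamma(\beta+\kappa)\log n)^{1/\gamma}$. Then $\mu-t_\kappa\sim(\gamma\kappa\log n)^{1/\gamma}$, so $a(t_\kappa)$ and $b(t_\kappa)$ are both $n^{-\kappa+o(1)}$. If $r=\beta$, take $t=(\gamma(\beta+\eps)\log n)^{1/\gamma}$, which gives $\rho_\mu\ge n^{-\eps+o(1)}$ for every $\eps>0$. In both cases $\rho_\mu=n^{-\kappa+o(1)}$.

\paragraph{Parts (i) and (ii).}
For $r<\bar r$ we have $m\rho_\mu\to\infty$. Also $n\Psi(\mu-s)=n^{1-r+o(1)}=o(m^{4/3})$, so condition (A) holds, and Theorem~\ref{thm:critical} gives (i). Remark~\ref{rem:max} gives the upper bound in (ii), and the lower bound in the log-concave case. In the unimodal case $\beta+\kappa<r$, so $n\Psi(\mu)/m=n^{\beta-r+o(1)}=o(\rho_\mu)$, and Proposition~\ref{prp:lower}(iii) applies.

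\paragraph{Part (iii).}
Let $\nu=\kappa-(1-\beta)>0$. We first bound the minimax risk with $m'\in\{m,m+1\}$ false nulls. Reject the $m'$ largest observations. The numbers of false discoveries and of misses have a common value $B$, and the loss is $2B/m'$. Let $V(t)=|\R_t\setminus\F|$, $M(t)=|\F\setminus\R_t|$ and $t_\pm=(1\pm\eps)t_\kappa$. The smallest rejected observation lies above $t_+$, below $t_-$, or between the two. These three cases give
\[
B\le V(t_+)+M(t_-)+V(t_-)M(t_+).
\]
At $t_\kappa$, both $V$ and $M$ have mean at most $n^{-\nu+o(1)}$, uniformly over shifts at least $\mu$. The factors of the product are independent, so for a small fixed $\eps$ its mean is at most $n^{-3\nu/2}$. For that $\eps$, the first two terms have mean at most $n^{-\nu-2\eta}$, for some $\eta\in(0,\nu/4)$. Hence both minimax risks are $O(n^{-\kappa-2\eta})$.

Now let $f_{m'}$ be the density of the data when $\F$ is uniform among sets of size $m'$ and the shifts equal $\mu$. Whenever $|\R|\ne|\F|$, the loss is at least $1/(m+2)$. So the two maximal risks of any one procedure add up to at least $(m+2)^{-1}\int f_m\wedge f_{m+1}$.

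Let $I=[t_\kappa,t_\kappa+1]$. For a set $F$ of size $m$ and $i\notin F$, consider the event that the observations indexed by $F$ lie above $I$, that $X_i\in I$, and that all others lie below $I$. These events are disjoint, and their number is $\binom nm(n-m)=\binom n{m+1}(m+1)$. On each of them, keep only the term $\F=F$ in $f_m$ and the term $\F=F\cup\{i\}$ in $f_{m+1}$. This gives
\[
\int f_m\wedge f_{m+1}\ge\Psi(t_\kappa+1-\mu)^m\,(1-\Psi(t_\kappa))^{n-m-1}\int_I\min\{(n-m)\psi(x),(m+1)\psi(\mu-x)\}\,dx .
\]
The first two factors tend to 1 because $\nu>0$. By unimodality, $\psi(x)\ge(\Psi(x)-\Psi(2x))/x=\exp(-(1+o(1))x^\gamma/\gamma)$ as $x\to\infty$. The integral is therefore at least $n^{-\nu+o(1)}$. So one of the two maximal risks is at least $n^{-\kappa+o(1)}$, which proves (iii). \qed

\subsection{Proof of Corollaries~\ref{cor:normal} and~\ref{cor:laplace}}

Both nulls are log-concave. By Remark~\ref{rem:max} it suffices to compute $\rho_\mu$; the values found below satisfy $\limsup\rho_\mu<1$ and $m\rho_\mu\to\infty$.

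In the normal model with $r>\beta$ we have $\rho_\mu\to0$. Since $\ell(a,b)\sim a+b$ as $(a,b)\to0$, Lemma~\ref{lem:ell} gives $\rho_\mu\sim\inf_t\{n^\beta\Psi(t)+\Psi(\mu-t)\}$. The infimum is attained at $t=\mu/2+\beta\log(n)/\mu$. There,
\[
t=\frac{r+\beta}{2\sqrt r}\sqrt{2\log n},\qquad \mu-t=\frac{r-\beta}{2\sqrt r}\sqrt{2\log n},\qquad n^\beta\psi(t)=\psi(\mu-t)=\frac{n^{-(r-\beta)^2/(4r)}}{\sqrt{2\pi}} .
\]
The stated expression follows from $\Psi(x)\sim\psi(x)/x$.

Next let $\mu=z+s$ with $z=\sqrt{2\log(n/m)}$. For each $\eps>0$ we have $a(z-\eps)\to\infty$ and $b(z-\eps)=\Psi(s+\eps)$, while $a(z)\to0$ and $b(z)=\Psi(s)$. Hence $\rho_\mu\to\Psi(s)$.

In the double-exponential model, thresholds $t\le0$ give $\ell\ge1-o(1)$. For $t\ge\mu$, the first term of $\ell(a(t),b(t))$ is constant and the second increases. For $0<t\le\mu$, we have $b=e^{t-\mu}/2$ and $a=(1-m/n)e^{-s}/(4b)$. This gives the stated limit. It is below 1 if and only if $4e^s(1-b)^2>1$ for some $b\in(0,1/2]$, that is, if and only if $s>-\log4$. \qed

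\end{document}
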